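# A Short Proof of the Accuracy and Fairness Bounds under Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is accurate and fair on its training populations can lose both properties on a new one. Pham, Zhang and Zhang (2023) bounded the error on an unseen domain by the average source error plus two Jensen–Shannon (JS) distances, one in input space and one in representation space. Their proof has five lemmas and relies on Pinsker's inequality, the data processing inequality, and the theorem that the JS distance is a metric. We give a short, self-contained proof that needs none of these three results. We split the difference of errors at the nearest source and estimate each part in its own space, using one calculus inequality and Cauchy–Schwarz. The hypotheses and constants are unchanged. The argument also proves their fairness bound and gives the optimal coefficients in the accuracy bound.

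## 1 Introduction

Machine learning models are often deployed on populations that contributed nothing to their training data. *Domain generalization* studies this situation: a model is fitted on several *source* domains and evaluated on an unseen *target*. A common strategy is to learn a representation in which the sources look alike. To justify it, one needs a bound on the target error in terms of how well the sources have been aligned.

Such bounds are known for the $\mathcal H$-divergence (Albuquerque et al., 2019), the Hellinger distance (Phung et al., 2021) and total variation (Shui et al., 2022). The main theorem of Pham et al. (2023, Thm. 1) gives one for the JS distance, which matches the objective of adversarial training. Their Thm. 3 is its counterpart for equalized odds. Both proofs first bound the target quantity by distances in representation space, then split those distances, and finally move one piece back to input space. The split uses the metric theorem of Endres and Schindelin (2003), and the move uses data processing. Appendix A has a detailed comparison.

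In this paper, we split the *errors* before any distance is introduced. Errors are real numbers, so the split is an identity. Each part can then be estimated directly in the space where the theorem measures it. Our contributions are:

- A complete proof of the accuracy bound (Thm. 1) from one elementary lemma, which we also prove. It covers every bounded loss, stochastic labels and stochastic representations.
- The optimal coefficients of both distances in that bound (Cor. 1.1).
- A proof of the fairness bound (Thm. 2) from the same lemma.

## 2 Problem Formulation

**Notations.** We use the setting of Pham et al. (2023). A domain $D$ is a joint distribution of a feature $X\in\mathcal X$, a sensitive attribute $A\in\mathcal A$ and a label $Y\in\mathcal Y$. We write $P_D^V$ for the law of $V$ in $D$, and $\mathcal Y^\Delta$ for the probability simplex over $\mathcal Y$. A representation mapping $g$ is a Markov kernel from $\mathcal X$ to $\mathcal Z$ shared by all domains: given $(X,A,Y)$, the representation $Z$ has law $g(\cdot\mid X)$. This includes deterministic maps $Z=g(X)$. All functions are measurable.

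**Error metric.** Given $\widehat h:\mathcal Z\to\mathcal Y^\Delta$, the model $\widehat f=\widehat h\circ g$ outputs $\widehat f(X)=\widehat h(Z)$. Its error under a loss $\mathcal L$ is
$$\epsilon_D^{\mathtt{Acc}}=\mathbb E_D\big[\mathcal L(\widehat f(X),Y)\big].$$
The expectation includes any randomness in $g$ (see Remark 1 in Appendix B).

**Unfairness metric.** When discussing fairness, we take $\mathcal Y=\mathcal A=\{0,1\}$, with every pair $(y,a)$ having positive probability in every domain. The violation of equalized odds is
$$\epsilon_D^{\mathtt{EO}}=\sum_{y}\big|R_D^{y,0}-R_D^{y,1}\big|,\qquad R_D^{y,a}=\mathbb E_D\big[\widehat f(X)_1\mid Y=y,A=a\big].$$

**Problem setup.** There are $N$ source domains, indexed by $i\in[N]=\{1,\dots,N\}$, and a target domain, indexed by $T$. No relation between them is assumed. The aim is to bound $\epsilon_T^{\mathtt{Acc}}$ and $\epsilon_T^{\mathtt{EO}}$.

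## 3 Theoretical Results

This section states the bounds. Their proofs are in Appendix C.

**Discrepancy measure.** For distributions $P,Q$ with midpoint $M=\frac12(P+Q)$, let
$$d_{JS}(P,Q)=\sqrt{\tfrac12\mathcal D_{KL}(P\|M)+\tfrac12\mathcal D_{KL}(Q\|M)}.$$
We use natural logarithms. Base 2 only enlarges $d_{JS}$, so the upper bounds hold in that convention too.

**Theorem 1 (Upper bound: accuracy; Pham et al., 2023, Thm. 1).** *For every $g$, every $\widehat h$ and every loss $\mathcal L:\mathcal Y^\Delta\times\mathcal Y\to[0,C]$,*
$$
\epsilon_T^{\mathtt{Acc}}\le
\underbrace{\frac1N\sum_{i=1}^N\epsilon_i^{\mathtt{Acc}}}_{\textbf{term (i)}}
+\underbrace{\sqrt2\,C\min_{i\in[N]} d_{JS}\big(P_T^{X,Y},P_i^{X,Y}\big)}_{\textbf{term (ii)}}
+\underbrace{\sqrt2\,C\max_{i,j\in[N]} d_{JS}\big(P_i^{Z,Y},P_j^{Z,Y}\big)}_{\textbf{term (iii)}}.
\tag{1}
$$

The error is the mean of a $[0,C]$-valued function of $(X,Y)$, and also the mean of a $[0,C]$-valued function of $(Z,Y)$. Two domains can therefore be compared in either space. Term (ii) pays for the step from the target to its nearest source, taken in input space. Term (iii) pays for the step from that source to any other, taken in representation space. For one of the $N$ sources the second step is unnecessary, which gives a refinement.

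**Corollary 1.1 (Optimal coefficients).** *Eq. (1) remains true with term (iii) multiplied by $1-1/N$. For every $N\ge2$ and $C>0$, neither of the resulting coefficients, $\sqrt2\,C$ and $\sqrt2\,C(1-1/N)$, can be lowered.*

Taking the same two steps conditionally on the label and the sensitive attribute controls unfairness.

**Theorem 2 (Upper bound: fairness; Pham et al., 2023, Thm. 3).** *For every $g$ and every $\widehat h$,*
$$
\epsilon_T^{\mathtt{EO}}\le\frac1N\sum_{i=1}^N\epsilon_i^{\mathtt{EO}}
+\sqrt2\min_{i\in[N]}\sum_{y,a}d_{JS}\big(P_T^{X|y,a},P_i^{X|y,a}\big)
+\sqrt2\max_{i,j\in[N]}\sum_{y,a}d_{JS}\big(P_i^{Z|y,a},P_j^{Z|y,a}\big).
\tag{2}
$$

## 4 Conclusion

The accuracy and fairness upper bounds of Pham et al. depend on only one property of the JS distance: it controls differences of bounded expectations. Consequently, the same proof works for any discrepancy with that property, whether or not it satisfies a triangle inequality or contracts under $g$.

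## A Related Works

**Domain generalization bounds:** Thms. 1 and 2 are due to Pham et al. (2023), and we keep their idea of passing through the nearest source. The closest precursor is Thm. 1 of Shui et al. (2022), a total variation bound for the balanced error rate. It already treats the representation as a kernel, measures the distance to the nearest source in input space, and compares the sources in representation space. Lian et al. (2026) bound risk and unfairness by different quantities, based on total variation and mutual information.

**Inequalities for the JS divergence:** We claim no novelty for Lemma 3 below. For losses, its conclusion is Lemma 8 of Pham et al. Shui et al. (2020, Thm. 1) state an earlier bound of this form, although the constant $C/\sqrt2$ in that preprint is too small (take $s=1$ in the example for Cor. 1.1). The step $\mathbb E_M[t^2]\le 2d_{JS}^2$ in our proof is the classical comparison of the JS divergence with triangular discrimination (Topsøe, 2000). We derive it in full.

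**Comparison with existing proofs:** The table matches each step of the original proof of Thm. 1 with its replacement.

| Step | Pham et al. (2023) | This paper |
|---|---|---|
| Compare two domains | Lemmas 6–8: split by the sign of the density difference, apply Pinsker's inequality twice, then Cauchy–Schwarz | One second derivative and Cauchy–Schwarz |
| Pass through the nearest source | The Endres–Schindelin metric theorem | Add and subtract that source's error |
| Move term (ii) to input space | Lemma 9: JS divergence as mutual information, then data processing | Not needed |
| Express the error in both spaces | Lemma 10: integration over the fibers of $g$ | Condition on $(X,Y)$ |

One could also avoid the metric theorem by working in total variation, in the manner of Shui et al. (2022), and converting to $d_{JS}$ at the end. That route introduces a second distance and still needs its triangle inequality, its contraction under $g$, and its comparison with $d_{JS}$. Our contribution is the order of the steps, which leaves Lemma 3 as the only estimate involving distributions.

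## B Additional Results & Lemmas

### B.1 Stochastic representations

**Remark 1.** For stochastic $g$, the loss is evaluated at the realized prediction $\widehat h(Z)$. This agrees with Pham et al., whose proof equates the errors of $\widehat f$ and $\widehat h$. One might instead average the prediction over $Z$ before applying the loss. This changes nothing if $g$ is deterministic or the loss is affine in the prediction. Otherwise Eq. (1) can fail, so it cannot be the meaning of the theorem in general.

For example, let $Y=0$, $\mathcal Z=\{0,1\}$, $\widehat h(z)_1=z$ and $\mathcal L(p,y)=(p_1-y)^2$. Let $g$ fix the inputs $0$ and $1$ and send a third input $*$ to a fair bit. Take $N=2$, with $X$ uniform on $\{0,1\}$ in the target and the first source, and $X=*$ in the second. Terms (ii) and (iii) vanish. With averaged predictions, however, the target error is $1/2$ and term (i) is $3/8$.

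### B.2 Lemma for proving Theorems 1 and 2

**Lemma 3.** *Let $P,Q$ be probability measures on the same space, and let $w$ be a function on it with values in $[0,C]$. Then*
$$\big|\mathbb E_P[w]-\mathbb E_Q[w]\big|\le\sqrt2\,C\,d_{JS}(P,Q).$$

## C Proofs

### C.1 Proofs of Theorems

**Proof of Theorem 1.** Define
$$v(z,y)=\mathcal L(\widehat h(z),y),\qquad u(x,y)=\int v(z,y)\,g(dz\mid x).$$
Both functions take values in $[0,C]$, and neither depends on the domain. Conditioning on $(X,Y)$ gives, in every domain $D$,
$$\epsilon_D^{\mathtt{Acc}}=\mathbb E_D[v(Z,Y)]=\mathbb E_D[u(X,Y)].$$
Let $k$ attain the minimum in term (ii). For each $i\in[N]$, Lemma 3 applied to $u$ and to $v$ gives
$$
\begin{aligned}
\epsilon_T^{\mathtt{Acc}}-\epsilon_i^{\mathtt{Acc}}
&=\big(\mathbb E_T[u]-\mathbb E_k[u]\big)+\big(\mathbb E_k[v]-\mathbb E_i[v]\big)\\
&\le\sqrt2\,C\,d_{JS}\big(P_T^{X,Y},P_k^{X,Y}\big)+\sqrt2\,C\,d_{JS}\big(P_k^{Z,Y},P_i^{Z,Y}\big).
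\end{aligned}
\tag{3}
$$
The first summand is term (ii), and the second is at most term (iii). Averaging over $i$ proves Eq. (1). ∎

**Proof of Corollary 1.1.** The second summand in Eq. (3) is zero for $i=k$. Its average is therefore at most $1-1/N$ times term (iii).

For optimality, let $Z=X\in\{0,1\}$, $Y=0$, $\widehat h(z)_1=z$ and $\mathcal L(p,y)=C|p_1-y|$. For $0<s\le1$, let $D_\pm$ be the domains with $\Pr(X=1)=(1\pm s)/2$. The error in $D_+$ exceeds that in $D_-$ by $Cs$. In both spaces, their distance satisfies
$$2d_{JS}^2=(1+s)\ln(1+s)+(1-s)\ln(1-s)=s^2+O(s^4).$$
Take $D_+$ as the target and let $s\to0$.

- If every source is $D_-$, term (iii) vanishes and the target error exceeds term (i) by $Cs$. The ratio of this excess to term (ii) tends to $1$.
- If one source is $D_+$ and the others are $D_-$, term (ii) vanishes and the excess is $(1-1/N)Cs$. Its ratio to term (iii) tends to $1-1/N$. ∎

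**Proof of Theorem 2.** Now define $v(z)=\widehat h(z)_1$ and $u(x)=\int v(z)\,g(dz\mid x)$, both with values in $[0,1]$. Conditioning on $(X,A,Y)$ shows that $R_D^{y,a}$ is both the mean of $v$ under $P_D^{Z|y,a}$ and the mean of $u$ under $P_D^{X|y,a}$. Let $k$ attain the minimum in Eq. (2). For each $i$, the triangle inequality for real numbers and Lemma 3 give
$$
\begin{aligned}
\epsilon_T^{\mathtt{EO}}-\epsilon_i^{\mathtt{EO}}
&\le\sum_{y,a}\big|R_T^{y,a}-R_k^{y,a}\big|+\sum_{y,a}\big|R_k^{y,a}-R_i^{y,a}\big|\\
&\le\sqrt2\sum_{y,a}d_{JS}\big(P_T^{X|y,a},P_k^{X|y,a}\big)+\sqrt2\sum_{y,a}d_{JS}\big(P_k^{Z|y,a},P_i^{Z|y,a}\big).
\end{aligned}
$$
Bound the last sum by its maximum over pairs of sources, and average over $i$. ∎

### C.2 Proof of the Lemma

**Proof of Lemma 3.** Let $M=\frac12(P+Q)$. The densities of $P$ and $Q$ with respect to $M$ are nonnegative and sum to $2$. They can therefore be written as $1+t$ and $1-t$, where $|t|\le1$ and $\mathbb E_M[t]=0$. By the definition of $d_{JS}$, with $0\ln0=0$,
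$$2\,d_{JS}(P,Q)^2=\mathbb E_M[\varphi(t)],\qquad \varphi(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s).$$
We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=2/(1-s^2)\ge2$. Hence $\varphi(s)\ge s^2$ on $(-1,1)$, and at the endpoints by continuity. Since $|2w-C|\le C$, Cauchy–Schwarz gives
$$
\big|\mathbb E_P[w]-\mathbb E_Q[w]\big|
=\big|\mathbb E_M[(2w-C)\,t]\big|
\le C\sqrt{\mathbb E_M[t^2]}
\le C\sqrt{\mathbb E_M[\varphi(t)]}
=\sqrt2\,C\,d_{JS}(P,Q).\qquad∎
$$
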